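\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Optimal Age of Information Scaling in Large Store-and-Forward Networks with Exponential Link Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ source-destination (S-D) pairs placed at random on a square, we ask how small the average age of information can be as $n$ grows. We follow the model of Buyukates, Soysal and Ulukus: link delays are independent and exponential, with rates that lie between two constants and do not depend on the packet size, identical packets do not interfere, and coordination is free. Their scheme achieves an age of $O(n^{1/(3\cdot 2^h+1)}\log n)$ per-user with $h$ hierarchy levels, and $O(\log n)$ in the limit. We achieve $O(1)$. More generally, if a packet holds at most $m$ updates, we show that with high probability the optimal average age over all store-and-forward schemes under the protocol model is $\Theta(1+\frac{\log n}{m})$. Hence, packets of order $\log n$ updates are necessary and sufficient for bounded age. If all links have rate $\lambda$ and $m/\log n\to\infty$, the optimal average peak age is $(1+o(1))/\lambda$, and the optimal average age lies between $1/(2\lambda)$ and $(1+o(1))/\lambda$.
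\end{abstract}

\section{Introduction}

A monitor or a controller that relies on a remote source is only as well informed as its latest update. Age of information (AoI) quantifies this. It is the current time minus the generation time of the newest update available at the destination \cite{Kaul12}. A companion metric, peak age, averages the values that the age reaches just before it drops \cite{Costa14}.

When many users share a wireless medium, it is natural to ask how these metrics depend on the number of users. The corresponding question for throughput goes back to Gupta and Kumar \cite{Gupta00}, and Ozgur et al.\ \cite{Ayfer07} showed that hierarchical cooperation gives nearly constant throughput per-user in dense networks.

For a single source with $n$ receivers, several age scaling laws are known. Constant age is obtained in multicast networks in \cite{Zhong17}. In fully connected gossip networks, version age is logarithmic under uniform gossip \cite{Yates21} and constant under opportunistic gossip \cite{Mitra22}. In these works all nodes want the same information. Reference \cite{Zhang24} studies age scaling with many S-D pairs, but for mobile nodes.

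Here, we consider $n$ static nodes, each of which updates a destination of its own. The closest works are those of Buyukates, Soysal and Ulukus. In \cite{BSU18}, they combine the updates of a cell into a \emph{mega update packet}, which all nodes of the cell then transmit together, and obtain an average age of $O(n^{1/4}\log n)$. In \cite{BSU19}, they apply this construction recursively and obtain $O(n^{\alpha(h)}\log n)$ with $h$ levels, where $\alpha(h)=\frac{1}{3\cdot2^h+1}$; see also the journal version \cite{BSU21}. This bound is polynomial for each fixed $h$, and $O(\log n)$ is stated as its limit for $h\to\infty$. Their mega update packets hold at least $n^{1/4}$ updates. We know of no better scheme, and of no lower bound, for this setting.

In this paper, we find the optimal scaling. As in \cite{BSU19}, link delays are exponential, identical packets do not interfere, and coordination takes no time. Link rates lie between constants $\lambda$ and $\Lambda$ and do not depend on the packet size. We propose a hierarchical scheme in which the cooperating nodes are selected by the realized delays rather than by location. With $h$ levels and packets of at most $2^h\le n$ updates, its average age is $O(1+2^{-h}\log n)$. Thus, it attains $O(\log n)$ without any mega update packets, and $O(1)$ with about $\log_2\log n$ levels.

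We then prove a matching lower bound for all store-and-forward schemes, i.e., schemes that may copy and bundle updates but do not code across them. The bound allows multihop routing, cooperation, spatial reuse under the protocol model, and fully adaptive scheduling. It follows that, with high probability, the optimal average age with packets of at most $m$ updates is
\begin{align*}
\Theta\left(1+\frac{\log n}{m}\right).
\end{align*}
For equal link rates and $m/\log n\to\infty$, we also find the exact leading constant of the optimal peak age, and that of the optimal average age to within a factor of two. Finally, we show that constant age remains achievable if the mean delay grows as a power $\theta<1$ of the packet size. With size-independent delays and packets of $\lceil n/2\rceil$ updates, it is achievable even if only one node transmits at a time.

Several of our tools are borrowed. The session structure and mega update packets are from \cite{BSU18,BSU19}. Letting receivers join an ongoing transmission is the idea of opportunistic large arrays \cite{Scaglione03}, and choosing a relay after the reception is the idea of opportunistic routing \cite{Biswas05}. Our flooding time is the standard computation for a complete graph with exponential weights \cite{Janson99}. The lower bound uses the disjoint disc argument of \cite{Gupta00} and the usual passage from throughput to age, as in \cite{Kadota19}. Its main new ingredient is a potential function which limits how fast the copies of an update can gather near their destination.

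\section{System Model and Age Metric}\label{model}

The $n\ge2$ nodes have independent uniform positions on a square, whose side we normalize to one. Source $s$ has destination $d_s\ne s$, where $s\mapsto d_s$ is a permutation independent of the positions. We write $|u-v|$ for the distance between nodes $u$ and $v$. Each ordered pair $(u,v)$ is a link with rate $\lambda_{uv}\in[\lambda,\Lambda]$, where $0<\lambda\le\Lambda$ are constants. This includes the three rates $\lambda_0,\lambda_1,\lambda_2$ of \cite{BSU19}. A \emph{network} is a choice of distinct positions, a pairing and link rates. Expectations and almost sure statements refer to a fixed network.

Sources generate timestamped updates at will. A \emph{packet} is a nonempty set of at most $m$ updates, with at most one from each source, where $1\le m\le n$. A node can transmit one packet at a time, made of updates that it holds. Link $(u,v)$ is \emph{live} if $u$ is transmitting, $v$ is not, and
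\begin{align}
|z-v|\ge(1+\gamma)|u-v| \label{prot}
\end{align}
for every node $z$ that is transmitting a packet different from that of $u$. Here $\gamma>0$ is a constant. This is the protocol model of \cite{Gupta00}, together with the rule of \cite{BSU19} that copies of one packet do not interfere.

Each link has an independent Poisson clock $N_{uv}$ of rate $\lambda_{uv}$. If the clock rings while the link is live, $v$ receives the packet of $u$, and may keep or discard it. Hence, link delays are exponential. When $k$ nodes send one packet to $k'$ listeners, the first reception takes the minimum of $kk'$ delays, as in the MIMO-like transmissions of \cite{BSU19}. The cooperating nodes in \cite{BSU19} always form a cell or a subcell, whereas we allow any nodes that hold the packet. Section~\ref{note} shows that constant age does not depend on this freedom.

A \emph{scheme} decides who transmits what. Its decisions may depend on the network, on independent randomization, and on the entire past. They are left-continuous in time and change finitely often in bounded intervals. Control information, such as the news that the earliest listener has received a packet, is free and instantaneous. Updates travel only inside packets.

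Let $g_s(t)$ be the largest timestamp among the updates of $s$ that $d_s$ has kept by time $t$, or $0$ if there is none. The age of pair $s$ is $\Delta_s(t)=t-g_s(t)$. The times $t_1<t_2<\cdots$ at which $g_s$ increases are the \emph{deliveries} of the pair. Its average age and average peak age are
\begin{align}
\Delta_s&=\limsup_{T\to\infty}\frac1T\int_0^T\Delta_s(t)\,dt,\\
A_s&=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Delta_s(t_k^-),
\end{align}
with $A_s=\infty$ if there are finitely many deliveries. The per-user values are $\Delta=\frac1n\sum_s\Delta_s$ and $A=\frac1n\sum_sA_s$. We denote the infima of $E[\Delta]$ and $E[A]$ over all schemes by $\Delta^*(m)$ and $A^*(m)$.

Finally, $\log$ is the natural logarithm, and $H_k=\sum_{j=1}^k\frac1j\le1+\log k$.

\section{Age Analysis of a Single S-D Pair}\label{age}

Our schemes run in consecutive sessions of lengths $Y_1,Y_2,\ldots$. Every source generates an update when a session begins, and only these updates are sent during that session. Fix a pair $s$, and let $I_j\in\{0,1\}$ be such that $d_s$ obtains the update of $s$ in session $j$ whenever $I_j=1$. The next lemma extends the session formula of \cite{BSU18,BSU19}, which is the case $p=1$.

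\begin{lemma}\label{lem:session}
Let the pairs $(Y_j,I_j)$ be i.i.d.\ copies of $(Y,I)$, where $Y$ and $I$ are independent, $Y>0$, $E[Y^2]<\infty$ and $\Pr(I=1)=p>0$. Then, almost surely,
\begin{align}
\Delta_s\le\frac{E[Y]}{p}+\frac{E[Y^2]}{2E[Y]}. \label{ageformula}
\end{align}
If $d_s$ obtains the update only when $I_j=1$, then also $A_s\le(1+\frac1p)E[Y]$ almost surely.
\end{lemma}

\begin{Proof}
Let the $k$th session with $I_j=1$ start at time $S_k$ and have length $D_k$, and put $Z_k=S_{k+1}-S_k$. The pairs $(D_k,Z_k)$ are i.i.d., and $D_k$ is distributed as $Y$. Also, $Z_k$ is a sum of copies of $Y$ whose number is independent of them and geometric with mean $1/p$. Thus, $E[Z]=E[Y]/p$ and
\begin{align}
E[Z^2]=\frac{E[Y^2]}{p}+\frac{2(1-p)}{p^2}E[Y]^2 .
\end{align}
For $S_{k+1}\le t<S_{k+2}$, we have
\begin{align}
\Delta_s(t)\le t-S_{k+1}+Z_k\mathbf 1\{t<S_{k+1}+D_{k+1}\}. \label{envelope}
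\end{align}
The right side integrates to $Z_{k+1}^2/2+Z_kD_{k+1}$. The strong law, applied to even and odd $k$ separately, gives $\Delta_s\le E[Y]+E[Z^2]/(2E[Z])$, which is (\ref{ageformula}). Under the last assumption, each such interval contains exactly one delivery, and its peak is at most $Z_k+D_{k+1}$. The strong law then gives the bound on $A_s$.
\end{Proof}

In the other direction, rare deliveries force a large age under any scheme. Let $K_s(T)$ be the number of deliveries of pair $s$ up to time $T$.

\begin{lemma}\label{lem:rate}
Let $F$ be a set of sources and $\nu>0$. On any sample path with $\limsup_T\frac1T\sum_{s\in F}K_s(T)\le\nu$,
\begin{align}
\sum_{s\in F}\Delta_s\ge\frac{|F|^2}{2\nu},\qquad \sum_{s\in F}A_s\ge\frac{|F|^2}{\nu}.
\end{align}
\end{lemma}

\begin{Proof}
Put $k_s=K_s(T)+1$. The deliveries cut $[0,T]$ into at most $k_s$ intervals, on each of which the age is nonnegative and has slope one. By convexity, $\frac1T\int_0^T\Delta_s(t)dt\ge T/(2k_s)$. If there are infinitely many deliveries, the first $k_s$ peaks sum to at least $t_{k_s}>T$. Hence, both $2\Delta_s$ and $A_s$ are at least $\limsup_T T/k_s$. The claim follows from $\sum_{s\in F}1/k_s\ge|F|^2/\sum_{s\in F}k_s$.
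\end{Proof}

\section{Proposed Hierarchical Transmission Scheme}\label{scheme}

\subsection{Outline of the Scheme}

Only one packet is on the air at any time, so that (\ref{prot}) always holds. Every node that receives this packet joins its transmission. In this way, a packet reaches the whole network in time of order $\frac{\log n}{n}$. Doing so for the $n$ updates one by one already gives an age of $O(\log n)$.

To remove the logarithm, we first merge the updates into fewer packets. We do not prescribe which packets are merged. A packet spreads only until it meets some other packet that is waiting for a partner, and this is fast while many packets are waiting. Each level of the hierarchy halves the number of packets, and the durations of the levels form a convergent series. Table~\ref{table} compares the outcome with earlier schemes.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
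\hline
Scheme & Updates per packet & Average age\\ \hline
\cite{BSU18} & $n^{1/4}$ & $O(n^{1/4}\log n)$\\ \hline
\cite{BSU19}, $h$ levels & $n^{2^h\alpha(h)}$ & $O(n^{\alpha(h)}\log n)$\\ \hline
\cite{BSU19}, $h\to\infty$ & $n^{1/3}$ & $O(\log n)$\\ \hline
This paper & $1$ & $O(\log n)$\\ \hline
This paper & $m$ & $O(1+(\log n)/m)$\\ \hline
This paper & $\Theta(\log n)$ & $O(1)$\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Packet sizes and ages. The last three rows are order-optimal for their packet sizes by Theorem~\ref{thm:main}.}
\label{table}
\end{table}

\subsection{Detailed Description of the Scheme}\label{details}

In all our schemes, a reception over link $(u,v)$ is kept with probability $\lambda/\lambda_{uv}$, independently of everything else. We may therefore assume that every link has rate $\lambda$.

We use two operations. In both, one node starts to transmit a packet, and every other node listens until it receives this packet and then transmits it as well. A \emph{flood} ends when no listener is left. A \emph{search} has a set of target nodes, which excludes the starting node, and ends at the first reception by a target.

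\begin{lemma}\label{lem:spread}
The expected duration of a flood is at most $\frac{2H_n}{\lambda n}$. The expected duration of a search with $a\ge1$ targets is at most
\begin{align}
\frac{3+2\log(n/a)}{\lambda n}.
\end{align}
The same bounds hold for the expected remaining duration at any time during the operation, conditioned on the past.
\end{lemma}

\begin{Proof}
With $i$ transmitters there are $i(n-i)$ live links. Thus, the expected time spent with exactly $i$ transmitters is at most $\frac{1}{\lambda i(n-i)}$. For $2\le k\le n$,
\begin{align}
\sum_{i=1}^{k-1}\frac{1}{i(n-i)}=\frac1n\sum_{i=1}^{k-1}\left(\frac1i+\frac1{n-i}\right)\le\frac{2H_{k-1}}{n}. \label{harm}
\end{align}
Taking $k=n$ proves the bound for a flood. For a search, take $k=\lceil n/a\rceil$, so that $H_{k-1}\le1+\log(n/a)$. Once there are $k$ or more transmitters, the search ends at rate at least $\lambda ka\ge\lambda n$. This adds at most $\frac1{\lambda n}$ to the expected duration. Since the clocks are memoryless and the number of transmitters never decreases, the same estimates apply from any intermediate state.
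\end{Proof}

Fix an integer $h\ge0$ with $2^h\le n$. A session has two phases.

{\bf Phase I. Merging update packets:} Initially, every node \emph{owns} a packet that consists of its new update. Levels $\ell=1,\ldots,h$ are performed in order. At the start of a level, all owners are unmatched. While at least two unmatched owners remain, the one with the smallest index starts a search with its packet, and the other unmatched owners are the targets. The target that is reached becomes the owner of the union of the two packets, and is now matched. The starting node ceases to be an owner. If one unmatched owner is left at the end, it keeps its packet for the next level. All $n$ nodes act as relays in every search.

After level $\ell$ there are $n_\ell=\lceil n/2^\ell\rceil$ owners. Their packets partition the $n$ updates, and each holds at most $2^\ell$ of them.

{\bf Phase II. Flooding mega update packets:} The $n_h$ remaining owners flood their packets one after another. At the end of this phase, every node has all $n$ updates.

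\begin{lemma}\label{lem:length}
The session length satisfies $E[Y]\le\mu$ and $E[Y^2]\le2\mu E[Y]$, where
\begin{align}
\mu=\frac{14+4\cdot2^{-h}H_n}{\lambda}.
\end{align}
\end{lemma}

\begin{Proof}
Level $\ell$ consists of $q=\lfloor n_{\ell-1}/2\rfloor\ge1$ searches, with $n_{\ell-1}-1,n_{\ell-1}-3,\ldots$ targets. The $i$th search from the end has at least $i$ targets. By Lemma~\ref{lem:spread} and $q!\ge(q/e)^q$, the expected duration of the level is at most
\begin{align}
\sum_{i=1}^q\frac{3+2\log(n/i)}{\lambda n}\le\frac{q}{\lambda n}\left(5+2\log\frac nq\right).
\end{align}
The function $x(5-2\log x)$ increases on $(0,1]$, and $q\le n_{\ell-1}-1<2^{1-\ell}n$. Since $\log2<1$, the last expression is at most
\begin{align}
\frac{2^{1-\ell}(2\ell+3)}{\lambda}. \label{level}
\end{align}
The sum of (\ref{level}) over all $\ell\ge1$ is $14/\lambda$. Phase II consists of $n_h\le2n/2^h$ floods, so its expected duration is at most $4\cdot2^{-h}H_n/\lambda$. This proves $E[Y]\le\mu$.

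The sequence of operations and their numbers of targets are deterministic. Hence, the last part of Lemma~\ref{lem:spread} gives $E[Y-t\mid Y>t]\le\mu$ for every $t\ge0$. Therefore,
\begin{align}
\frac{E[Y^2]}{2}=\int_0^\infty E[(Y-t)\mathbf 1\{Y>t\}]\,dt\le\mu E[Y],
\end{align}
as claimed.
\end{Proof}

\begin{theorem}\label{thm:hier}
In every network, the proposed scheme with $h$ levels, where $2^h\le n$, uses packets of at most $2^h$ updates. Almost surely, every S-D pair has
\begin{align}
\Delta_s\le\frac{28+8\cdot2^{-h}H_n}{\lambda}.
\end{align}
The same bound holds for the time average of $\max_s\Delta_s(t)$.
\end{theorem}

\begin{Proof}
The session lengths are i.i.d., and every session serves every pair. Lemma~\ref{lem:session} with $p=1$ and Lemma~\ref{lem:length} give $\Delta_s\le2\mu$. When $p=1$, the right side of (\ref{envelope}) does not depend on $s$, so it also bounds $\max_s\Delta_s(t)$.
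\end{Proof}

Thus, for $n\ge5$, the choice $h=\lceil\log_2H_n\rceil$ gives an average age of at most $36/\lambda$, with packets of fewer than $2H_n$ updates.

\subsection{A Variant with a Smaller Constant}\label{variant}

The constant improves if a session is not required to serve every pair. In the following variant, each session builds a single packet of $m<n$ updates.

In Phase I, a uniformly chosen node forms a packet from its own update. While the packet has $i<m$ updates, the node that contributed last transmits it alone, until one of the $n-i$ nodes that have not contributed receives it. That node adds its own update. In Phase II, the $m$th contributor floods the packet.

\begin{theorem}\label{thm:chain}
In every network and for $1\le m<n$, almost surely every S-D pair under this variant has
\begin{align}
\max\{\Delta_s,A_s\}\le\frac1\lambda\left(1+\frac mn\right)\left(\frac{n}{n-m}+\frac{2H_n}{m}\right).
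\end{align}
\end{theorem}

\begin{Proof}
The session length is a sum of independent exponentials. Their rates are $\lambda(n-i)$ for $1\le i<m$ in Phase I, and $\lambda i(n-i)$ for $1\le i<n$ in Phase II. Hence, $E[Y^2]\le2E[Y]^2$ and, by (\ref{harm}),
\begin{align}
E[Y]\le\frac{m}{\lambda(n-m)}+\frac{2H_n}{\lambda n}.
\end{align}
Among i.i.d.\ exponentials, the index of the minimum is uniform and independent of its value. So the contributors form a uniform $m$-subset of the nodes, independent of $Y$. A pair is served exactly when its source contributes. Lemma~\ref{lem:session} with $p=m/n$ now bounds both $\Delta_s$ and $A_s$ by $(1+\frac nm)E[Y]$.
\end{Proof}

\section{Lower Bounds on the Age}\label{lower}

In this section, the scheme is arbitrary, and many different packets may be on the air together. We bound the total rate of deliveries and apply Lemma~\ref{lem:rate}. The following standard fact takes care of adaptivity.

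\begin{lemma}\label{lem:mart}
Let $f_{uv}(t)\ge0$ be bounded predictable processes with $\sum_{u,v}\lambda_{uv}f_{uv}(t)\le\nu$ for all $t$. Then, almost surely,
\begin{align}
\limsup_{T\to\infty}\frac1T\sum_{u,v}\int_0^Tf_{uv}(t)\,dN_{uv}(t)\le\nu .
\end{align}
\end{lemma}

\begin{Proof}
The process $M_T=\sum_{u,v}\int_0^Tf_{uv}(dN_{uv}-\lambda_{uv}dt)$ is a martingale with $E[M_T^2]=O(T)$. For $\epsilon>0$, Doob's inequality gives $\Pr(\sup_{T\le2^j}|M_T|>\epsilon2^j)=O(2^{-j})$. By the Borel-Cantelli lemma, $M_T/T\to0$ almost surely.
\end{Proof}

Next, we measure how much of the network a packet occupies. Fix a time, and let $P$ be a packet on the air, counted once however many nodes send it. Let $L_P$ be the number of nodes with a live link from some transmitter of $P$. Let $r_P$ be the length of the longest such link, or $0$ if there is none. Define
\begin{align}
c_P=2L_P+384\,nr_P^2,\qquad C_\gamma=500\left(\sqrt2+\tfrac1\gamma\right)^2 .
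\end{align}

\begin{lemma}\label{lem:pack}
At any time, all live links into a given node carry the same packet, and $\sum_Pc_P\le C_\gamma n$.
\end{lemma}

\begin{Proof}
If live links $(u,v)$ and $(u',v)$ carried different packets, (\ref{prot}) would give both $|u'-v|>|u-v|$ and the reverse inequality. This proves the first claim, and hence $\sum_PL_P\le n$.

For each $P$ with $r_P>0$, let $(u_P,v_P)$ be a longest live link. For two such packets $P\ne Q$, (\ref{prot}) yields
\begin{align}
|v_P-v_Q|\ge|u_Q-v_P|-r_Q\ge(1+\gamma)r_P-r_Q .
\end{align}
Adding the same inequality with $P$ and $Q$ exchanged gives $|v_P-v_Q|\ge\gamma(r_P+r_Q)/2$. So the open discs with centers $v_P$ and radii $\gamma r_P/2$ are disjoint. Since $r_P\le\sqrt2$, they lie in a square of side $1+\sqrt2\gamma$. Comparing areas gives $\sum_Pr_P^2\le\frac4\pi(\sqrt2+\frac1\gamma)^2$. The second claim follows because $384\cdot\frac4\pi<489$.
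\end{Proof}

\subsection{Packets of Any Size}

Cooperation cannot help an update to leave its source, since no other node has it yet. This gives the first bound.

\begin{theorem}\label{thm:const}
In every network and for every $m$, every scheme has $\Delta\ge\frac1{2\Lambda}$ and $A\ge\frac1\Lambda$ almost surely.
\end{theorem}

\begin{Proof}
Call an update \emph{private} until a node other than its source first keeps it. Let $f_{uv}(t)=1$ if $(u,v)$ is live and the packet of $u$ contains an update that is private just before $t$. Otherwise, let $f_{uv}(t)=0$. Such an update must have $u$ as its source. Hence, the packet contains only one private update, and no other node is sending this packet. By Lemma~\ref{lem:pack}, each $v$ has at most one $u$ with $f_{uv}(t)=1$. Thus, $\sum_{u,v}\lambda_{uv}f_{uv}(t)\le n\Lambda$.

Distinct deliveries use distinct updates, and each of these has ceased to be private. Therefore, $\sum_sK_s(T)\le\sum_{u,v}\int_0^Tf_{uv}\,dN_{uv}$. We conclude by Lemmas~\ref{lem:mart} and~\ref{lem:rate}, with $\nu=n\Lambda$ and $F$ the set of all sources.
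\end{Proof}

\subsection{Packets of Limited Size}

Put $\delta=n^{-1/4}$, and let $F$ be the set of sources with $|s-d_s|\ge\sqrt\delta$. Call the network \emph{regular} if $|F|\ge n/2$ and every closed disc of radius $R\ge\delta$ centered at a node contains at most $32nR^2$ nodes.

\begin{lemma}\label{lem:reg}
The random network is regular with probability $1-O(n^{-1/4})$.
\end{lemma}

\begin{Proof}
A given source lies outside $F$ with probability at most $\pi\delta$. By Markov's inequality, $\Pr(|F|<n/2)\le2\pi\delta$.

Given the position of a node, the number of other nodes within distance $R\ge\delta$ is binomial with mean at most $\pi nR^2$. By the Chernoff bound, it exceeds $2\pi nR^2$ with probability at most $e^{-\pi nR^2/3}\le e^{-\sqrt n}$. Otherwise, the disc contains at most $2\pi nR^2+1\le8nR^2$ nodes. Take a union bound over the $n$ centers and the $O(\log n)$ radii $2^j\delta\le2$, $j\ge0$. Any $R\in[\delta,1]$ can be rounded up to one of these radii by a factor of at most two, and the case $R>1$ is trivial.
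\end{Proof}

We value a copy of an update by its closeness to the destination. For a source $s$ and a node $u$, define
\begin{align}
\rho_s(u)=\max\{|u-d_s|,\delta\},\qquad w_s(u)=\frac1{\rho_s(u)} .
\end{align}
The next lemma shows that a transmitter can reach a large total weight only by occupying a large part of the network. It is a discrete version of the classical fact that $1/|x|$ is an $A_1$ weight in the plane \cite[Ch.~V]{Stein93}.

\begin{lemma}\label{lem:weight}
In a regular network, if $u$ is transmitting $P$, then for every source $s$,
\begin{align}
\sum_{v:\,(u,v)\text{ live}}w_s(v)\le c_P\,w_s(u). \label{weight}
\end{align}
\end{lemma}

\begin{Proof}
The sum has at most $L_P$ terms, and each has $|u-v|\le r_P$. Suppose first that $r_P\le\rho_s(u)/2$. Since $\rho_s$ is $1$-Lipschitz, each term has $\rho_s(v)\ge\rho_s(u)/2$. So the sum is at most $2L_Pw_s(u)$.

Now suppose that $r_P>\rho_s(u)/2$. Then each $v$ in the sum lies within distance $R=3r_P\ge\delta$ of $d_s$. Let $B(y)$ be the number of nodes within distance $y$ of $d_s$. Using $w_s(v)=\int_{\rho_s(v)}^\infty y^{-2}dy$ and regularity, we bound the sum by
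\begin{align}
\int_\delta^\infty\frac{B(\min\{y,R\})}{y^2}\,dy\le32nR+32nR=192\,nr_P .
\end{align}
As $2r_Pw_s(u)>1$, this is at most $384\,nr_P^2w_s(u)$.
\end{Proof}

\begin{theorem}\label{thm:log}
In a regular network, every scheme with packets of at most $m$ updates almost surely has
\begin{align}
\Delta\ge\frac{\log n}{64\,C_\gamma\Lambda m}.
\end{align}
\end{theorem}

\begin{Proof}
For an update $x$, let $s(x)$ be its source and write $w_x$ for $w_{s(x)}$. Let $\mathcal H_x(t)$ consist of $s(x)$ and all nodes that have kept $x$ by time $t$. Define
\begin{align}
W_x(t)=\sum_{u\in\mathcal H_x(t)}w_x(u),\quad
\Phi(t)=\sum_x\log\frac{W_x(t)}{w_x(s(x))}.
\end{align}
Every term of $\Phi$ is nonnegative, and private updates contribute zero. In particular, $\Phi(0)=0$, and generating an update does not change $\Phi$.

If $s(x)\in F$, then $w_x(s(x))\le\delta^{-1/2}$. Once $x$ has been delivered, $W_x\ge\delta^{-1}$. Its term is then at least $\log\delta^{-1/2}=\frac18\log n$, so
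\begin{align}
\Phi(T)\ge\frac{\log n}{8}\sum_{s\in F}K_s(T). \label{philow}
\end{align}

We now bound the growth of $\Phi$. If $(u,v)$ is live at time $t$ and carries $P$, let
\begin{align}
f_{uv}(t)=\sum_{x\in P}\frac{w_x(v)}{W_x(t^-)},
\end{align}
and otherwise let $f_{uv}(t)=0$. These processes are predictable and bounded by $\sqrt2m/\delta$. Since $\log(1+y)\le y$, a ring of $N_{uv}$ at time $t$ raises $\Phi$ by at most $f_{uv}(t)$. By Lemma~\ref{lem:weight},
\begin{align}
\sum_{u,v}\lambda_{uv}f_{uv}(t)
&\le\Lambda\sum_Pc_P\sum_{x\in P}\ \sum_{u\text{ sends }P}\frac{w_x(u)}{W_x(t^-)}\nonumber\\
&\le\Lambda\sum_P|P|\,c_P\le C_\gamma\Lambda mn. \label{drift}
\end{align}
The second inequality holds because every transmitter of $P$ belongs to $\mathcal H_x(t^-)$ for every $x\in P$. The third follows from Lemma~\ref{lem:pack}.

By Lemma~\ref{lem:mart}, $\limsup_T\Phi(T)/T\le C_\gamma\Lambda mn$ almost surely. In view of (\ref{philow}), Lemma~\ref{lem:rate} applies with $\nu=8C_\gamma\Lambda mn/\log n$. Since $|F|\ge n/2$, it gives $n\Delta\ge n^2/(8\nu)$, which is the claim.
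\end{Proof}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{model}, with probability $1-O(n^{-1/4})$ over the network,
\begin{align}
\Delta^*(m)=\Theta\left(1+\frac{\log n}{m}\right) \label{main}
\end{align}
for all $1\le m\le n$. The implied constants depend only on $\lambda$, $\Lambda$ and $\gamma$. Further, if $\Lambda=\lambda$ and $m/\log n\to\infty$, then uniformly over all networks,
\begin{align}
A^*(m)=\frac{1+o(1)}{\lambda},\quad \frac1{2\lambda}\le\Delta^*(m)\le\frac{1+o(1)}{\lambda}. \label{sharp}
\end{align}
\end{theorem}

\begin{Proof}
The upper bound in (\ref{main}) is Theorem~\ref{thm:hier} with $h=\lfloor\log_2m\rfloor$. The lower bound follows from Lemma~\ref{lem:reg} by averaging the bounds of Theorems~\ref{thm:const} and~\ref{thm:log}. For (\ref{sharp}), apply Theorem~\ref{thm:chain} with packets of $\min\{m,\lfloor\sqrt n\rfloor\}$ updates, and compare with Theorem~\ref{thm:const}.
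\end{Proof}

Thus, in a regular network the optimal age is bounded if and only if $m=\Omega(\log n)$. We do not determine the exact constant of the average age in (\ref{sharp}), and our lower bounds do not cover coding across updates.

\section{Note on Packet Size and Cooperation}\label{note}

Two features of the model may appear generous: a large packet travels as fast as a small one, and distant nodes can transmit together. Either one can be relaxed while keeping the age constant.

First, fix $\theta\in[0,1]$, and suppose that a ring on a live link carrying $j$ updates succeeds only with probability $j^{-\theta}$, independently of everything else. The link delay is then exponential with mean $j^\theta/\lambda_{uv}$.

\begin{theorem}\label{thm:theta}
With these size-dependent delays, in every regular network and for all $1\le m\le n$,
\begin{align}
\Delta^*(m)=\Theta\left(1+\frac{\log n}{m^{1-\theta}}\right),
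\end{align}
where the constants depend only on $\lambda$, $\Lambda$, $\gamma$ and $\theta$.
\end{theorem}

\begin{Proof}
A failed ring acts as a discarded reception, so Theorem~\ref{thm:const} still holds. In Lemma~\ref{lem:mart} and the proof of Theorem~\ref{thm:log}, count only successful rings. On a live link carrying $P$, they have the bounded predictable intensity $\lambda_{uv}|P|^{-\theta}$, so the martingale argument is unchanged. The factor $|P|$ in (\ref{drift}) becomes $|P|^{1-\theta}\le m^{1-\theta}$. This proves the lower bound.

For the upper bound, use the scheme of Section~\ref{details}. Packets sent at level $\ell$ have at most $2^{\ell-1}$ updates. By discarding receptions at random, we can make every link rate equal to $\lambda2^{-\theta(\ell-1)}$ at level $\ell$, and to $\lambda2^{-\theta h}$ in Phase II. By (\ref{level}), Lemma~\ref{lem:length} then holds with
\begin{align}
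\lambda\mu=\sum_{\ell=1}^h\frac{2\ell+3}{2^{(1-\theta)(\ell-1)}}+\frac{4H_n}{2^{(1-\theta)h}},
\end{align}
and $\Delta\le2\mu$ as before. For $\theta<1$, the sum is bounded in $h$, and we take $h=\lfloor\log_2m\rfloor$. For $\theta=1$, we take $h=0$.
\end{Proof}

Hence, packets of polylogarithmic size give constant age for every fixed $\theta<1$. If the mean delay is proportional to the size, the optimal age is $\Theta(\log n)$ for every $m$.

Second, we return to size-independent delays and forbid simultaneous transmissions altogether.

\begin{theorem}\label{thm:solo}
In every network, there is a scheme with packets of at most $\lceil n/2\rceil$ updates in which only one node transmits at a time and, almost surely, $\Delta_s\le9/\lambda$ for every $s$.
\end{theorem}

\begin{Proof}
Run Phase I of Section~\ref{variant} with $m=\lceil n/2\rceil$. In place of the flood, let the last contributor transmit alone for a time $1/\lambda$. Then
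\begin{align}
E[Y]\le\frac{m-1}{\lambda(n-m+1)}+\frac1\lambda\le\frac2\lambda .
\end{align}
Also, $E[Y^2]\le2E[Y]^2$, since $Y$ is a constant plus a sum of independent exponentials. Let $I=1$ if $s$ contributes and $d_s$ either is the last contributor or receives the final transmission. This event is independent of $Y$ and has probability $p\ge\frac12(1-e^{-1})$. Lemma~\ref{lem:session} gives $\Delta_s\le(1+\frac1p)E[Y]<9/\lambda$.
\end{Proof}

\end{document}
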